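\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\gnhaf}{\mathrm{gnhaf}}
\newcommand{\haf}{\mathrm{haf}}

\begin{document}
\title{Optimal exponents in hafnian inequalities,\\
with an application to random diagonal sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roos bounded the generalized normalized hafnian of a $k\times n\times n$
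matrix by a product of $k$ quadratic means, and deduced smoothness and
concentration estimates for random diagonal sums. We study how far the
exponent $2$ of these means can be lowered. For $n=2k\geq4$, the smallest
admissible exponent is exactly $k\log\binom{2k}{2}/\log((2k)!/2^k)$.
As $k\to\infty$, the smallest admissible exponent is
$1+(1+o(1))\,2k/(n\log k)$, uniformly in $n\geq2k$. We also find the exact
exponent for ordinary hafnians and, for matrices of even order, the exact
exponent in Roos's bound for the characteristic function of a random diagonal
sum. The exact results are non-bipartite counterparts of the sharp permanent
inequality of Bristiel and Caputo.
\end{abstract}

\section{Introduction and main results}\label{s1}
Hadamard type inequalities for permanents and hafnians allow one to treat the
values of a random permutation as independent, at the price of replacing first
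moments by second moments; see Carlen, Lieb and Loss \cite{CLL}, Cobos,
K\"uhn and Peetre \cite{CKP} and Roos \cite{R20}. Applications to smoothness
and anti-concentration are given by Roos \cite{R23} and by Nguyen, Tran and Vu
\cite{NTV}. The question considered here is which moments are really needed.

Some notation is required; where possible, it follows \cite{R23}. For
$n\in\NN=\{1,2,\dots\}$, let $\set n=\{1,\dots,n\}$, and let
$\set n_{\neq}^{j}$ be the set of $j$-tuples of distinct elements of $\set n$.
A \emph{pair} is a two-element subset of $\set n$. Let $k\geq2$ and
$n\geq 2k$. The generalized normalized hafnian of
$Z=(z_{\ell,r,s})\in\CC^{\set k\times\set n\times\set n}$ is
\[
\gnhaf(Z)=\frac{(n-2k)!}{n!}\sum_{r\in\set n_{\neq}^{2k}}
\prod_{\ell=1}^kz_{\ell,r(2\ell-1),r(2\ell)}.
\]
Put $g_\ell(\{r,s\})=\frac12(z_{\ell,r,s}+z_{\ell,s,r})$. Then
$\gnhaf(Z)=\EE\prod_{\ell=1}^kg_\ell(U_\ell)$, where $(U_1,\dots,U_k)$ is
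uniformly distributed on the $k$-tuples of disjoint pairs. For
$p\in(0,\infty)$, consider the inequality
\begin{equation}\label{e:main}
|\gnhaf(Z)|\leq\prod_{\ell=1}^kN_p(g_\ell),\quad\text{where }
N_p(g)=\Big(\frac1{n(n-1)}\sum_{(r,s)\in\set n_{\neq}^2}
|g(\{r,s\})|^p\Big)^{1/p}.
\end{equation}
It becomes stronger as $p$ decreases. Let $p(n,k)$ be the smallest $p$ for
which it holds for all $Z$. The main tool in \cite{R23} is Lemma 2.3 there,
which states that $p(n,k)\leq2$. The choice $g_2=\dots=g_k=1$ shows that
$p(n,k)\geq1$.

For permanents of order $k$, where single points take the place of pairs, the
optimal exponent is $k\log k/\log k!$. This was conjectured by Caputo, by
Carlen, Lieb and Loss \cite{CLL} and by Samorodnitsky \cite{Sam}, and proved by
Bristiel and Caputo \cite[Corollary 1.14]{BC}; see also
\cite[Appendix B]{FP}. For partitions into blocks of unrestricted sizes, sharp
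exponents are due to Kane and Tao \cite{KT} and Ivanisvili \cite{Iv}. We have
not found any version of \eqref{e:main} with $p<2$ in the literature.

For $k\geq2$, let $(2k-1)!!=1\cdot3\cdots(2k-1)$ and
\[
p_k=\frac{k\log\binom{2k}2}{\log((2k)!/2^k)},\qquad
q_k=\frac{k\log(2k-1)}{\log((2k-1)!!)}.
\]
For example, $p_2=2$, $p_3=1.805\dots$, $p_4=1.701\dots$ and
$p_{10}=1.482\dots$. We now state three theorems and a corollary, all of which
are proved in Section \ref{s2}.

\begin{theorem}\label{t1}
Let $k\geq2$ and $n=2k$. Then $p(n,k)=p_k$. More precisely, for all
$p\in(0,\infty)$ and $Z\in\CC^{\set k\times\set n\times\set n}$,
\begin{equation}\label{e:t1}
|\gnhaf(Z)|\leq\binom n2^{k\max\{0,\,1/p-1/p_k\}}\prod_{\ell=1}^kN_p(g_\ell),
\end{equation}
and the constant is best possible.

Suppose that $k\geq3$, $p=p_k$, and that every $g_\ell$ is non-negative and not
identically zero. Then equality holds in \eqref{e:t1} if and only if either
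all $g_\ell$ are constant, or there are disjoint pairs $A_1,\dots,A_k$ such
that each $g_\ell$ vanishes at all pairs other than $A_\ell$.
\end{theorem}

\begin{theorem}\label{t2}
For all $k\geq2$ and $n\geq2k$, we have $p(n,k)\leq p_k$. As $k\to\infty$,
uniformly in $n\geq2k$,
\begin{equation}\label{e:t2}
p(n,k)=1+\frac{2k}{n\log k}
\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Let $G_1,\dots,G_k$ be graphs on the same $2k$ vertices with
$e_1,\dots,e_k$ edges. By Theorem \ref{t1}, there are at most
$(e_1\cdots e_k)^{1/p_k}$ ways to form a perfect matching by choosing one edge
from each graph. Complete graphs attain this bound, and so do $k$ disjoint
single edges.

\item We do not determine $p(n,k)$ exactly for $n>2k$. The applications in
\cite{R23} use $n\in\{2k,2k+1\}$. Indicators of $k$ disjoint pairs give
$p(n,k)\geq k\log\binom n2/\log(n!/2^k)$ for $n=2k+1$, so that
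$p_k-O(1/k)\leq p(2k+1,k)\leq p_k$.
\end{enumerate}
\end{remark}

The hafnian $\haf(Z)$ of a symmetric matrix $Z=(z_{r,s})$ of even order $n$ is
the sum of $\prod_{\{r,s\}\in Y}z_{r,s}$ over all perfect matchings $Y$ of
$\set n$.

\begin{theorem}\label{t3}
Let $k\geq2$, $n=2k$, $q\in[q_k,\infty)$, and let $Z\in\CC^{n\times n}$ be
symmetric. Then
\begin{equation}\label{e:t3}
\frac{|\haf(Z)|}{(n-1)!!}
\leq\prod_{r=1}^n\Big(\frac1{n-1}\sum_{s\neq r}|z_{r,s}|^q\Big)^{1/(2q)}
\leq\Big(\frac1{n(n-1)}\sum_{(r,s)\in\set n_{\neq}^2}|z_{r,s}|^q\Big)^{k/q}.
\end{equation}
If $0<q<q_k$, then the first term exceeds the last one for some $Z$.
\end{theorem}

\begin{remark}
For $q=2$, the inequality between the outer terms of \eqref{e:t3} is formula
(42) in \cite{R20}. Other row-wise bounds, such as
\cite[Corollary 10.1]{Ng}, come from permanent bounds through
$\haf(Z)^2\leq\mathrm{per}(Z)$, which holds for non-negative $Z$. For the
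adjacency matrix of the complete graph, this step loses a factor of order
$n^{1/4}$, see \cite[Remark 2.4(a)]{R20}, whereas \eqref{e:t3} is an equality.
So Theorem \ref{t3} cannot be obtained in that way.
\end{remark}

Now let $X_{j,r}$, $j,r\in\set n$, be independent real random variables with
characteristic functions $f_{j,r}$. Let $\sigma$ be a uniform random
permutation of $\set n$ independent of them, and let
$S_n=\sum_{j=1}^nX_{j,\sigma(j)}$ be the random diagonal sum.

\begin{corollary}\label{c1}
Let $n\geq4$, $m=\lfloor n/2\rfloor$, $t\in\RR$ and $p\in[p_m,\infty)$. Then
\begin{equation}\label{e:c1}
|\EE\ee^{\mathrm{i}tS_n}|\leq\Big(\frac1{n^2(n-1)^2}
\sum_{(j,k)\in\set n_{\neq}^2}\sum_{(r,s)\in\set n_{\neq}^2}
\Big|\frac{f_{j,r}(t)f_{k,s}(t)+f_{k,r}(t)f_{j,s}(t)}2\Big|^p\Big)^{m/p}.
\end{equation}
If $n$ is even and $0<p<p_m$, then \eqref{e:c1} fails at $t=\pi$ for some
matrix of Bernoulli variables.
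\end{corollary}

\begin{remark}
\begin{enumerate}
\item The case $p=2$ of \eqref{e:c1} is formula (29) in
\cite[Theorem 1.4]{R20}.

\item Let $n\geq 4$ and $p\in[p_m,2]$. In the proofs of Theorems 1.1 and 1.2 of
\cite{R23}, one may replace the factor $\frac12$ in the definition of
$L(\varphi)$ by $\frac1p$ and apply \eqref{e:main}. With the assumptions and
notation used there, the smoothness bound becomes
\[
d_{\mathrm{TV}}(S_n,1+S_n)\leq\sqrt{\frac2\pi}\,
\frac{C(\frac1{4p\varepsilon})}{\sqrt{\frac14+p\lfloor m/p\rfloor\xi}},
\]
and the concentration bound changes in the same way. We do not claim that
these constants are optimal.
\end{enumerate}
\end{remark}

\section{Proofs}\label{s2}
We work with entropies. The passage from entropy inequalities to product
inequalities (Lemma \ref{l:dual}) is standard, see Carlen and
Cordero-Erausquin \cite{CC}. Induction by conditioning on one point and
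averaging is the method used in \cite{BC}. We combine it with a second kind of
step: an extremal distribution is conditioned on a single well-chosen event,
and first order optimality takes the place of averaging. For the use of
extremal matrices in the permanent problem, compare \cite{Sam}.

Let $H$ denote Shannon entropy, $K(\mu\|\nu)$ relative entropy, and
$\eta(x)=-x\log x$ with $\eta(0)=0$. Terms conditioned on null events are
omitted. Besides Gibbs' inequality $K\geq0$, we use two elementary facts about
finite spaces. First,
\begin{equation}\label{e:supp}
K(\mu\|\nu)\geq-\log\nu(B)\quad\text{if }\mu(B)=1,
\text{ with equality if }\mu=\nu(\,\cdot\,|B).
\end{equation}
Second, for a random element $Y$,
\begin{equation}\label{e:cond}
P(Y\in B)\,H(Y\,|\,Y\in B)=\sum_{y\in B}\eta(P(Y=y))-\eta(P(Y\in B)).
\end{equation}

A \emph{family of type} $(n;w_1,\dots,w_k)$ is a tuple $W=(W_1,\dots,W_k)$ of
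disjoint subsets of $\set n$ with $|W_\ell|=w_\ell$. If $\Omega$ is the set of
these families and $W$ is a random element of $\Omega$, we write
\[
x_{\ell,v}=P(v\in W_\ell),\qquad D(W)=\log|\Omega|-H(W),\qquad
D(W_\ell)=\log\binom n{w_\ell}-H(W_\ell).
\]
Given $v\in W_j$, we delete $v$ and regard $W$ as a family on $n-1$ points,
with $w_j$ lowered by one.

In the first two lemmas, $T_\ell:\Omega\to\Omega_\ell$, $\ell\in\set k$, are
arbitrary maps between finite sets.

\begin{lemma}\label{l:dual}
Let $c>0$ and $g_\ell:\Omega_\ell\to[0,\infty)$, and suppose that
$\Sigma=\sum_{\omega\in\Omega}\prod_\ell g_\ell(T_\ell\omega)>0$. Let
$P(Y=\omega)=\Sigma^{-1}\prod_\ell g_\ell(T_\ell\omega)$. Then
\[
\log\Sigma\leq H(Y)-c\sum_\ell H(T_\ell Y)
+c\sum_\ell\log\sum_{y\in\Omega_\ell}g_\ell(y)^{1/c}.
\]
Equality holds if and only if the law of each $T_\ell Y$ is proportional to
$g_\ell^{1/c}$. In particular, if $D(W)\geq c\sum_\ell D(W_\ell)$ for all random
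families of $k$ disjoint pairs in $\set n$, then $p(n,k)\leq1/c$.
\end{lemma}
\begin{proof}
We have $\log\Sigma=H(Y)+\sum_\ell\EE\log g_\ell(T_\ell Y)$. By Gibbs'
inequality,
$H(T_\ell Y)+\frac1c\EE\log g_\ell(T_\ell Y)\leq\log\sum_yg_\ell(y)^{1/c}$,
with the stated case of equality. For the last assertion, take
$T_\ell W=W_\ell$, use the functions $|g_\ell|$, and subtract $\log|\Omega|$.
\end{proof}

\begin{lemma}\label{l:max}
Let $c_1,\dots,c_k\in\RR$. For a distribution $\mu$ on $\Omega$, let $\mu_\ell$
be its image under $T_\ell$, and let
$\Phi(\mu)=H(\mu)-\sum_\ell c_\ell H(\mu_\ell)$. Then $\Phi$ has a maximizer
$\nu$, and for every $\mu\ll\nu$,
\[
\Phi(\nu)=\Phi(\mu)+K(\mu\|\nu)-\sum_\ell c_\ell K(\mu_\ell\|\nu_\ell).
\]
\end{lemma}
\begin{proof}
A maximizer exists by compactness. On the distributions with the same support
as $\nu$, the function $\Phi$ is smooth. Up to an additive constant, its
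partial derivative at $\nu$ with respect to the mass of $\omega$ is
\[
L(\omega)=-\log\nu(\omega)+\sum_\ell c_\ell\log\nu_\ell(T_\ell\omega).
\]
Hence $L$ is constant on the support of $\nu$. The assertion is the identity
$\int L\,\mathrm{d}\nu=\int L\,\mathrm{d}\mu$.
\end{proof}

For $m\in\NN$ and $x\in(0,1)$, let
\[
\gamma_m(x)=\frac{m}{\log x}\log\Big(1-\frac{1-x}m\Big).
\]

\begin{lemma}\label{l:gamma}
The function $\gamma_m$ takes values in $(0,1]$ and is non-decreasing. It is
strictly increasing if $m\geq2$. If $x_0\in(0,1)$, $x\in[x_0,1]$, and
$y_1,\dots,y_N\in[0,1)$ have arithmetic mean $(1-x)/m$, then
\begin{equation}\label{e:gamma}
\frac mN\sum_{i=1}^N\log(1-y_i)\leq\gamma_m(x_0)\log x.
\end{equation}
\end{lemma}
\begin{proof}
The function $F(u)=m\log((m-1+\ee^u)/m)$ is strictly increasing and convex,
and strictly convex if $m\geq2$. Further, $F(0)=0$ and $F'(0)=1$. Since
$\gamma_m(\ee^u)$ is the slope of its chord over $[u,0]$, the first assertions
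follow. By Jensen's inequality, the left-hand side of \eqref{e:gamma} is at
most $F(\log x)$. This is at most $\gamma_m(x_0)\log x$, because $\log x\leq0$.
\end{proof}

The next lemma adds one block, with its own coefficient, to a known
inequality.

\begin{lemma}\label{l:ext}
Let $m,w,j\in\NN$ and $c\geq0$. Suppose that
$D(W)\geq c\sum_{\ell=1}^mD(W_\ell)$ for all random families of type
$(mw;w,\dots,w)$. If $a\leq1-c\gamma_m(\frac j{j+mw})$, then all random
families $W=(W_0,\dots,W_m)$ of type $(j+mw;j,w,\dots,w)$ satisfy
\[
D(W)\geq aD(W_0)+c\sum_{\ell=1}^mD(W_\ell).
\]
\end{lemma}
\begin{proof}
For $0\leq i\leq j$, consider $\Phi=H(W)-aH(W_0)-c\sum_{\ell=1}^mH(W_\ell)$ as
a function of the law of a family of type $(i+mw;i,w,\dots,w)$. Let $M_i$ be
its maximum and $u_i$ its value at the uniform distribution. The assumption
says that $M_0=u_0$, and we have to show that $M_j\leq u_j$.

Let $i\in\set j$, $N=i+mw$, $x_0=i/N$ and $b=1-a-c\gamma_m(x_0)$. By Lemma
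\ref{l:gamma}, $b\geq0$. Counting gives
\begin{equation}\label{e:u}
u_i-u_{i-1}=(1-a)\log\frac Ni-cm\log\frac N{N-w}=b\log\frac1{x_0}.
\end{equation}
Let $W$ have a law $\nu$ attaining $M_i$. Since $\sum_vx_{0,v}=i$, there is a
point $v$ with $x:=x_{0,v}\geq x_0$. Let $\mu=\nu(\,\cdot\,|\,v\in W_0)$. Then
$\Phi(\mu)\leq M_{i-1}$, and \eqref{e:supp} gives
\[
K(\mu\|\nu)=K(\mu_0\|\nu_0)=-\log x,\qquad
K(\mu_\ell\|\nu_\ell)\geq-\log(1-x_{\ell,v})\quad(\ell\in\set m).
\]
The blocks cover $\set N$, so $\sum_{\ell=1}^mx_{\ell,v}=1-x$. Lemmas
\ref{l:max} and \ref{l:gamma} now yield
\[
M_i-M_{i-1}\leq-(1-a)\log x+c\sum_{\ell=1}^m\log(1-x_{\ell,v})
\leq b\log\frac1x\leq u_i-u_{i-1}.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{remark}
Take $j=w$ and the largest admissible $a$ in Lemma \ref{l:ext}, and average
over the choice of the distinguished block. This gives the coefficient
$\frac1{m+1}(1+cm\frac{\log m}{\log(m+1)})$ for $m+1$ blocks. By induction,
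the coefficient $\log k!/(k\log k)$ is valid for partitions into $k\geq2$
blocks of any common size $w$. For $w=1$, this is a short proof of the theorem
of Bristiel and Caputo. For $w=2$ and $k=3$, it gives only the exponent
$1.839\ldots>p_3$. The next two lemmas close this gap for pairs. Blocks of size
$w\geq3$ are not pursued here.
\end{remark}

The following inequality is known. It is equivalent to
\cite[Theorem 1.1]{BC} for blocks omitting one point, and it is the entropy
form of the elementary inequality behind \cite{KT,Iv}. We include a short
proof.

\begin{lemma}\label{l:one}
Let $k\geq2$ and $\gamma=\gamma_{k-1}(1/k)$. Every probability vector
$(x_1,\dots,x_k)$ satisfies
$\gamma\sum_\ell\eta(x_\ell)\leq\sum_\ell\eta(1-x_\ell)$. Equality holds for
the uniform vector.
\end{lemma}
\begin{proof}
In Lemma \ref{l:max}, let $\Omega=\set k$, let $T_\ell$ be the indicator of
$\{\ell\}$, and let $c_\ell=c=1/(1+\gamma)$. Then
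$\Phi(x)=c(\gamma\sum_\ell\eta(x_\ell)-\sum_\ell\eta(1-x_\ell))$. Let $x$ be a
maximizer, choose $j$ with $x_j\geq1/k$, and let $\mu$ be the Dirac measure at
$j$. By \eqref{e:gamma},
\[
\Phi(x)=c\Big(-\gamma\log x_j+\sum_{\ell\neq j}\log(1-x_\ell)\Big)\leq0.
\]
The last assertion follows from the definition of $\gamma$.
\end{proof}

\begin{lemma}\label{l:pair}
For $n\geq3$, there are $\lambda_1,\lambda_2>0$, depending only on $n$, such
that every random pair $A\subseteq\set n$ with $x_v=P(v\in A)$ satisfies
\[
H(A)\leq\sum_{v=1}^n\big(\lambda_1\eta(x_v)+\lambda_2\eta(1-x_v)\big),
\]
with equality if and only if $A$ is almost surely constant or uniformly
distributed.
\end{lemma}
\begin{proof}
Order the two elements of $A$ by an independent fair coin. The resulting
element of $\set n_{\neq}^2$ has entropy $H(A)+\log2$, and both of its marginals
are $y_v=x_v/2$. Gibbs' inequality, with the comparison distribution
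$y_uy_v/(1-y_u)$ on $\set n_{\neq}^2$, gives
\begin{equation}\label{e:pair1}
H(A)\leq\sum_v\big(2\eta(y_v)+y_v\log(1-y_v)\big)-\log2
=\sum_v\Big(\eta(x_v)+\frac{x_v}2\log(2-x_v)\Big).
\end{equation}
In the case of equality, the comparison distribution is symmetric in $(u,v)$,
so $y$ is constant on its support. It follows that equality holds in
\eqref{e:pair1} exactly if $A$ is uniform on the pairs in some set
$B\subseteq\set n$.

Let $x_0=2/n$. We claim that there are $\beta_1,\beta_2>0$ with
\begin{equation}\label{e:pair2}
x\log(2-x)\leq\beta_1\eta(x)+\beta_2\eta(1-x)\quad\text{for }x\in[0,1],
\end{equation}
where equality holds exactly at $0$, $x_0$ and $1$. To see this, choose
$(\beta_0,\beta_1,\beta_2)\neq0$ such that
\[
F(x)=\beta_1\eta(x)+\beta_2\eta(1-x)-\beta_0x\log(2-x)
\]
satisfies the two linear conditions $F(x_0)=F'(x_0)=0$. Since $F(0)=F(1)=0$,
Rolle's theorem shows that $F''$ has zeros $z_1,z_2$ with
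$0<z_1<x_0<z_2<1$. Now
\begin{equation}\label{e:pair3}
x(1-x)F''(x)=\beta_0\Big(x-\frac{x^2}{(2-x)^2}\Big)-\beta_1(1-x)-\beta_2x.
\end{equation}
If $\beta_0=0$, the two zeros force $\beta_1=\beta_2=0$. So we may take
$\beta_0=1$. The right-hand side of \eqref{e:pair3} is then strictly concave
on $[0,1]$. It is therefore positive on $(z_1,z_2)$ and negative on
$[0,z_1)\cup(z_2,1]$. Its values at $0$ and $1$ show that
$\beta_1,\beta_2>0$. By strict convexity, $F>0$ on
$[z_1,z_2]\setminus\{x_0\}$. By concavity, $F>0$ also on $(0,z_1]$ and
$[z_2,1)$. This proves the claim.

Combine \eqref{e:pair1} and \eqref{e:pair2}, and put $\lambda_1=1+\beta_1/2$
and $\lambda_2=\beta_2/2$. Equality holds exactly if $A$ is uniform on the
pairs in a set $B$ with $2/|B|\in\{1,2/n\}$.
\end{proof}

Theorem \ref{t1} will be deduced from its entropy form.

\begin{theorem}\label{t:ent}
Let $k\geq2$, $n=2k$, and let $W=(W_1,\dots,W_k)$ be a random ordered partition
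of $\set n$ into pairs. Then
\begin{equation}\label{e:ent}
p_kH(W)\leq\sum_{\ell=1}^kH(W_\ell),\quad\text{or equivalently}\quad
p_kD(W)\geq\sum_{\ell=1}^kD(W_\ell).
\end{equation}
For $k\geq3$, equality holds if and only if $W$ is almost surely constant or
uniformly distributed.
\end{theorem}
\begin{proof}
The two forms are equivalent by the definition of $p_k$. For $k=2$, each block
determines $W$, so \eqref{e:ent} holds. Let $k\geq3$, and assume \eqref{e:ent}
for $m=k-1$ blocks. Put
\[
c=\frac1{p_m},\qquad\gamma'=\gamma_m\Big(\frac1{n-1}\Big),\qquad
\gamma=\gamma_m\Big(\frac1k\Big),\qquad a=1-c\gamma'.
\]
Lemma \ref{l:gamma} gives $0<\gamma'<\gamma$. Apply Lemma \ref{l:ext} with
$w=2$ and $j=1$. In \eqref{e:u} we then have $b=0$, so $u_1=u_0=0$. Hence every
random family $V$ of type $(n-1;1,2,\dots,2)$ satisfies
\begin{equation}\label{e:odd}
H(V)\leq aH(V_0)+c\sum_{\ell=1}^mH(V_\ell),
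\end{equation}
with equality if $V$ is uniform.

Fix $v\in\set n$ and condition on the index of the block containing $v$. The
chain rule, \eqref{e:odd} and the concavity of entropy give
\begin{align}
H(W)&=\sum_j\eta(x_{j,v})+\sum_jx_{j,v}H(W\,|\,v\in W_j)\nonumber\\
&\leq\sum_j\eta(x_{j,v})+a\sum_jx_{j,v}H(W_j\,|\,v\in W_j)
+c\sum_\ell\sum_{j\neq\ell}x_{j,v}H(W_\ell\,|\,v\in W_j)\nonumber\\
&\leq\sum_\ell\Big(\eta(x_{\ell,v})+a\,x_{\ell,v}H(W_\ell\,|\,v\in W_\ell)
+c(1-x_{\ell,v})H(W_\ell\,|\,v\notin W_\ell)\Big).\label{e:step}
\end{align}
Let
\[
G=\sum_\ell H(W_\ell),\qquad S=\sum_{\ell,v}\eta(x_{\ell,v}),\qquad
T=\sum_{\ell,v}\eta(1-x_{\ell,v}).
\]
Every pair contains $2$ points and omits $n-2$ points. Summing \eqref{e:step}
over $v$ and using \eqref{e:cond}, we therefore get
\begin{equation}\label{e:sum}
nH(W)\leq S+a(2G-S)+c((n-2)G-T)=(2a+(n-2)c)G+c\gamma'S-cT.
\end{equation}
For each $v$, the vector $(x_{1,v},\dots,x_{k,v})$ is a probability vector. So
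Lemmas \ref{l:one} and \ref{l:pair} give
\begin{equation}\label{e:ST}
S\leq\frac T\gamma,\qquad
G\leq\lambda_1S+\lambda_2T\leq\Big(\frac{\lambda_1}\gamma+\lambda_2\Big)T.
\end{equation}
Since $\gamma'<\gamma$, it follows that
\[
nH(W)\leq(2a+(n-2)c)G-c\Big(1-\frac{\gamma'}\gamma\Big)T\leq\Lambda G,
\]
where
\[
\Lambda=2a+(n-2)c-\frac{c(\gamma-\gamma')}{\lambda_1+\gamma\lambda_2}
\]
depends only on $k$. If $W$ is uniform, then every inequality in
\eqref{e:step}--\eqref{e:ST} is an equality. Thus
$n\log(n!/2^k)=\Lambda k\log\binom n2$, that is, $\Lambda=n/p_k$. This proves
\eqref{e:ent}.

Suppose that equality holds in \eqref{e:ent}. Since $\gamma'<\gamma$, equality
must hold in Lemma \ref{l:pair} for each $W_\ell$. So each block is constant
or uniform. The blocks are disjoint, so these two cases cannot occur together.
If all blocks are uniform, then $H(W)=G/p_k=\log(n!/2^k)$, and $W$ is uniform.
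The converse is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $p=p_k$, inequality \eqref{e:t1} follows from Theorem \ref{t:ent} and
Lemma \ref{l:dual}. The other cases follow from
$N_{p_k}(g)\leq\binom n2^{\max\{0,1/p-1/p_k\}}N_p(g)$.

For $p\geq p_k$, constant functions give equality. If the $g_\ell$ are the
indicators of $k$ disjoint pairs, then
\[
\gnhaf(Z)=\frac{2^k}{n!}=\binom n2^{-k/p_k},\qquad
\prod_\ell N_p(g_\ell)=\binom n2^{-k/p},
\]
which gives equality for $p\leq p_k$.

Finally, suppose that equality holds under the additional assumptions. Then
the random family $Y$ of Lemma \ref{l:dual} attains equality in
\eqref{e:ent}, and its blocks have laws proportional to $g_\ell^{p_k}$. By
Theorem \ref{t:ent}, $Y$ is uniform or constant, which gives the two stated
cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For a random perfect matching $Y$ of $\set n$, let $Y_r$ be the partner of
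$r$. We show by induction that
\begin{equation}\label{e:match}
H(Y)\leq c_k\sum_{r=1}^nH(Y_r),\quad\text{where }
c_k=\frac1{2q_k}=\frac{\log((n-1)!!)}{n\log(n-1)}.
\end{equation}
For $k=2$, each $Y_r$ determines $Y$, and $c_2=\frac14$. Let $k\geq3$,
$m=k-1$, $c=c_m$, and
\[
\gamma=\gamma_m\Big(\frac1{n-1}\Big)
=m\Big(1-\frac{\log(n-3)}{\log(n-1)}\Big),\qquad a=1-c-2c\gamma.
\]
Let $\nu$ maximize $\Phi=H(Y)-aH(Y_1)-c\sum_{r=2}^nH(Y_r)$. Choose $v$ with
$x:=\nu(Y_1=v)\geq\frac1{n-1}$, and let $\mu=\nu(\,\cdot\,|\,Y_1=v)$. By the
induction hypothesis, $\Phi(\mu)\leq0$.

The conditioning event is determined by $Y_1$ and also by $Y_v$. The $2m$
numbers $y_r=\nu(Y_r\in\{1,v\})$, $r\notin\{1,v\}$, have sum $2(1-x)$. Hence
Lemma \ref{l:max}, \eqref{e:supp} and \eqref{e:gamma} give
\[
\Phi(\nu)\leq-(1-a-c)\log x+c\sum_{r\notin\{1,v\}}\log(1-y_r)
\leq-(1-a-c-2c\gamma)\log x=0.
\]
So $\Phi\leq0$ everywhere, and the same holds with any other point in place of
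$1$. Averaging these $n$ inequalities proves \eqref{e:match}, because
\[
a+(n-1)c=1+(n-2)c\,\frac{\log(n-3)}{\log(n-1)}
=1+\frac{\log((n-3)!!)}{\log(n-1)}=nc_k.
\]

Lemma \ref{l:dual}, applied to the maps $Y\mapsto Y_r$ and the functions
$s\mapsto|z_{r,s}|^{1/2}$, now yields
\[
|\haf(Z)|\leq\prod_{r=1}^n\Big(\sum_{s\neq r}|z_{r,s}|^{q_k}\Big)^{1/(2q_k)}.
\]
Since $(n-1)^{k/q_k}=(n-1)!!$, this is the first inequality in \eqref{e:t3} for
$q=q_k$. Larger $q$ are covered by the monotonicity of power means. The second
inequality is that between geometric and arithmetic means. For the adjacency
matrix of a perfect matching, the outer terms of \eqref{e:t3} are
$(n-1)^{-k/q_k}$ and $(n-1)^{-k/q}$, which proves the last assertion.
\end{proof}

For Theorem \ref{t2}, we also need a bound that improves with the number $d$
of uncovered points.

\begin{lemma}\label{l:rect}
Let $d\in\NN$, $M>\ee$, $\rho=2/d$, $\kappa=1/(\log M-1)$, and
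\[
\varepsilon_s=\kappa\Big(\frac s{d+s}+(M+2)\rho\Big)
\quad\text{for }s=0,1,2,\dots.
\]
If $w_1,\dots,w_k\in\{0,1,2\}$ have sum $s$, then every random family $W$ of
type $(d+s;w_1,\dots,w_k)$ satisfies
$D(W)\geq(1-\varepsilon_s)\sum_\ell D(W_\ell)$.
\end{lemma}
\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Let $s\geq1$. We may
assume that $\varepsilon_s<1$ and that all $w_\ell$ are positive. Put $n=d+s$,
$\theta=s/n$, $c=1-\varepsilon_{s-1}\in(0,1)$, and
\[
b_\ell=\frac{w_\ell}{n-w_\ell},\qquad
\delta_{\ell,v}=\frac{nx_{\ell,v}-w_\ell}{n-w_\ell},\qquad
R_\ell=\sum_vx_{\ell,v}\log\frac{nx_{\ell,v}}{w_\ell}.
\]
Then $b_\ell\leq\rho$, $-b_\ell\leq\delta_{\ell,v}\leq x_{\ell,v}$ and
$\sum_v\delta_{\ell,v}=0$. The sum $B=\sum_\ell b_\ell$ satisfies
$\theta\leq B\leq\theta+\rho$.

Let $D^{j,v}$ denote the quantity $D$ for the family on $n-1$ points obtained
by conditioning on $v\in W_j$. From \eqref{e:cond},
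\[
\sum_vx_{j,v}D^{j,v}(W)=w_jD(W)-R_j,\qquad
\sum_vx_{j,v}D^{j,v}(W_j)=w_jD(W_j)-R_j.
\]
For $\ell\neq j$, we bound $H(W_\ell\,|\,v\in W_j)$ by Gibbs' inequality, using
the law of $W_\ell$ given $v\notin W_\ell$ for comparison. This gives
\[
\sum_vx_{j,v}D^{j,v}(W_\ell)
\geq w_jD(W_\ell)-\sum_vx_{j,v}\log(1-\delta_{\ell,v})
\geq w_jD(W_\ell)+\sum_vx_{j,v}\delta_{\ell,v}.
\]
With $\Delta=D(W)-c\sum_\ell D(W_\ell)$, the induction hypothesis therefore
implies
\[
w_j\Delta\geq(1-c)R_j+c\sum_{\ell\neq j}\sum_vx_{j,v}\delta_{\ell,v}.
\]
Multiply by $1+b_j$ and sum over $j$. Since $(1+b_j)w_j=nb_j$ and
$(1+b_j)x_{j,v}=b_j+\delta_{j,v}$, we obtain
\begin{equation}\label{e:r1}
nB\Delta\geq\varepsilon_{s-1}R
+c\sum_v\sum_{j\neq\ell}\delta_{j,v}\delta_{\ell,v},
\end{equation}
where, with $h(u)=(1+u)\log(1+u)-u\geq0$,
\[
R=\sum_j(1+b_j)R_j=\sum_v\sum_jb_jh(\delta_{j,v}/b_j).
\]

Let $\tau=2\theta-\theta^2+M\rho$. We claim that, for each $v$, with
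$\delta_j=\delta_{j,v}$,
\begin{equation}\label{e:r2}
-\sum_{j\neq\ell}\delta_j\delta_\ell
\leq\sum_j\delta_j\min\{\delta_j,\tau\}
\leq\kappa\tau\sum_jb_jh(\delta_j/b_j).
\end{equation}
Put $J=\{j\,|\,\delta_j>\tau\}$, $x=\sum_{j\in J}\delta_j\in[0,1]$ and
$y=-\sum_{j\notin J}\delta_j\leq\theta+\rho$. Then
\[
2y-y^2\leq2\theta-\theta^2+2(1-\theta)(y-\theta)\leq\tau.
\]
Consequently,
\[
\sum_{j\in J}\delta_j^2-\Big(\sum_j\delta_j\Big)^2
\leq x^2-(x-y)^2\leq x(2y-y^2)\leq\tau x,
\]
which is the first inequality in \eqref{e:r2}. For the second one, note that
$h(u)/u^2=\int_0^1\frac{1-t}{1+tu}\,\mathrm{d}t$ decreases on $[-1,\infty)$,
while $h(u)/u$ increases on $(0,\infty)$. For $u_0=\tau/b_j\geq M$, we have
$h(u_0)\geq u_0/\kappa$. Thus
\[
u\min\{u,u_0\}\leq\frac{u_0^2}{h(u_0)}h(u)\leq\kappa u_0h(u)
\quad\text{for }u\geq-1.
\]
Taking $u=\delta_j/b_j$ and multiplying by $b_j^2$ proves \eqref{e:r2}.

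Since $\frac{s-1}{n-1}\geq\theta-\rho$, we have
\[
\kappa\tau-\varepsilon_{s-1}\leq\kappa(\theta(1-\theta)-\rho)
\leq\frac{\kappa\theta(1-\theta)}{1+\rho}.
\]
Further, the numbers $y_v=nx_{j,v}/w_j$ have mean $1$. The inequalities of
Gibbs and Maclaurin give
\[
R_j=\EE\log\prod_{v\in W_j}y_v
\leq D(W_j)+\log\Big(\binom n{w_j}^{-1}\sum_{|A|=w_j}\prod_{v\in A}y_v\Big)
\leq D(W_j).
\]
So $0\leq R\leq(1+\rho)\sum_\ell D(W_\ell)$. Combining these bounds with
\eqref{e:r1}, \eqref{e:r2} and $nB\geq s$, we get
\[
\Delta\geq-\frac{\kappa\theta(1-\theta)}s\sum_\ell D(W_\ell)
=-\frac{\kappa d}{n^2}\sum_\ell D(W_\ell).
\]
The assertion follows, since
$\varepsilon_s-\varepsilon_{s-1}=\frac{\kappa d}{n(n-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $n=2k$, the first assertion is part of Theorem \ref{t1}. For $n>2k$, let
$W_0$ be the set of uncovered points, and apply Theorem \ref{t:ent} and Lemma
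\ref{l:ext} with $m=k$, $w=2$, $j=n-2k$, $c=1/p_k$ and $a=0$. This value of $a$
is admissible, since $c\leq1$ and $\gamma_k\leq1$. Lemma \ref{l:dual} gives
$p(n,k)\leq p_k$.

Now let $k$ be large, $L=\log k$, $\theta=2k/n$ and $p=p(n,k)$. For
\eqref{e:t2}, it suffices to show that
\begin{equation}\label{e:goal}
1-\frac1p=\frac\theta L\Big(1+O\Big(\frac{\log L}L\Big)\Big).
\end{equation}

We begin with the upper bound. From $(2k)!\geq(2k/\ee)^{2k}$, we get
$1-1/p_k\leq2/\log\binom{2k}2\leq1/L$. This is sufficient if
$1-\theta\leq1/L$. Otherwise, use Lemmas \ref{l:rect} and \ref{l:dual} with
$s=2k$, $d=n-2k$ and $M=k/L^2$. Here
\[
\kappa=\frac1L\Big(1+O\Big(\frac{\log L}L\Big)\Big),\qquad
(M+2)\rho=\frac{(M+2)\theta}{k(1-\theta)}=O\Big(\frac\theta L\Big),
\]
so $1-1/p\leq\varepsilon_{2k}$ gives the required bound.

For the lower bound, let $A\subseteq\set n$ have $a=\lceil1/(\theta L)\rceil$
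elements. If $a\geq2$, then $\theta<1/L$ and $a\leq n/(kL)$, so both $2k$ and
$a$ are at most $n/4$. Let $g_1$ be the indicator of the pairs meeting $A$ in
exactly one point. Let $g_2=\dots=g_k$ be the indicator of the pairs disjoint
from $A$. By symmetry, we may compute means by fixing the pairs and choosing
$A$ at random. The means $P_1$ of $g_1$ and $P_2$ of $g_2$, and the value
$Q=\gnhaf(Z)$, are
\[
P_1=\frac{2a}n\prod_{i=1}^{a-1}\Big(1-\frac1{n-i}\Big),\quad
P_2=\prod_{i=0}^{a-1}\Big(1-\frac2{n-i}\Big),\quad
Q=\frac{2a}n\prod_{i=1}^{a-1}\Big(1-\frac{2k-1}{n-i}\Big).
\]
Put $\Pi=P_1P_2^{k-1}$. Using $\log(1+u)\leq u$ and $(a-1)\theta\leq1/L$, we
find that
\begin{align*}
\log\frac Q\Pi
&\geq(2k-2)\Big(\sum_{i=0}^{a-1}\frac1{n-i}
-\sum_{i=1}^{a-1}\frac1{n-i-2k}\Big)\\
&\geq\frac{2k-2}n\Big(1-\frac83(a-1)\theta\Big)
\geq\theta\Big(1-\frac1k\Big)\Big(1-\frac3L\Big).
\end{align*}
Similarly, since $1/L\leq a\theta\leq2$,
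\[
\log\frac1\Pi\leq\log\frac n{2a}+k\sum_{i=0}^{a-1}\frac2{n-i-2}
\leq\log(kL)+2a\theta\leq L+\log L+4.
\]
Inequality \eqref{e:main} says that $Q\leq\Pi^{1/p}$, that is,
$1-1/p\geq\log(Q/\Pi)/\log(1/\Pi)$. This completes the proof of
\eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Fix a permutation $\varphi$ of $\set n$. For $\ell\in\set m$, with
$j=\varphi(2\ell-1)$ and $k=\varphi(2\ell)$, let
\[
U_\ell=\{\sigma(j),\sigma(k)\},\qquad
g_\ell(\{r,s\})=\tfrac12\,|f_{j,r}(t)f_{k,s}(t)+f_{k,r}(t)f_{j,s}(t)|.
\]
Given $U_1,\dots,U_m$, the orders within these pairs are independent and
uniform. For odd $n$, the remaining row contributes a factor of modulus at most
$1$. Theorem \ref{t2} therefore gives
\[
|\EE\ee^{\mathrm{i}tS_n}|\leq\EE\prod_{\ell=1}^mg_\ell(U_\ell)
\leq\prod_{\ell=1}^mN_p(g_\ell)
\leq\Big(\frac1m\sum_{\ell=1}^mN_p(g_\ell)^p\Big)^{m/p}.
\]
The average of the last bracket over all $\varphi$ is the bracket in
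\eqref{e:c1}. Choosing $\varphi$ for which it is at most this average proves
\eqref{e:c1}.

Now let $n=2m$, let $X_{j,j}=0$, and let the other entries be Bernoulli
variables with success probability $\frac12$. Then $(f_{j,r}(\pi))$ is the
identity matrix. At $t=\pi$, the left-hand side of \eqref{e:c1} equals
$1/n!=2^{-m}\binom n2^{-m/p_m}$. The right-hand side equals
$2^{-m}\binom n2^{-m/p}$, which is smaller if $p<p_m$.
\end{proof}

\end{document}
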